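\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rl}{\underline{\R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\sam}{_{\mathrm{s}}}
\newcommand{\tr}{^{\top}}
\newcommand{\norm}[1]{\Vert #1\Vert_{\infty}}

\title{Convergence of Max-Plus Fitted Q-Iteration via a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns the max-plus fitted Q-iteration of Liu and Kolarijani for
offline reinforcement learning. Their main theorem says that the parameter
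update is a contraction in the $\infty$-norm, with the discount factor as its
modulus. We prove it under the same hypotheses and without auxiliary lemmas:
we pick one sample and one feature, and compare both updates with the same
number. The argument also covers the variational algorithm, and it shows that
the modulus is exact for every dataset.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In reinforcement learning (RL), an agent uses observed transitions and rewards
to learn how to control a system~\cite{SB18}. In \emph{offline} RL, all of these
observations are collected in advance. A common way to use them is fitted
Q-iteration (FQI)~\cite{EGW05}, which repeatedly fits an approximate Q-function
to sampled Bellman targets. Iterations of this kind can diverge with linear
approximators~\cite{Baird95}, whereas they converge with
averagers~\cite{Gordon95}.

\emph{Max-plus (MP)}-linear approximators come from numerical optimal
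control~\cite{FM00,AGL08}. Akian, Gaubert and Lakhoua observed that the
coefficients in their MP finite element method follow the min-max recursion of
a zero-sum game~\cite[Rem.~5]{AGL08}. For discounted Markov decision processes
(MDPs), Lakshminarayanan and Bhatnagar proved that the Bellman operator
followed by a min-plus projection is a contraction~\cite[Thm.~11]{LB14}. Bach
obtained an MP counterpart for deterministic MDPs~\cite[Prop.~1]{Bach19}, and
this approach was later applied to continuous state spaces~\cite{BB20}. Liu and
Kolarijani~\cite{LK24} brought these approximators to offline RL through the
MP-FQI algorithm and its variational version, v-MP-FQI. Their main result is
that the parameter updates of both algorithms are $\gamma$-contractions, where
$\gamma$ is the discount factor~\cite[Thms.~3.4 and~4.4]{LK24}.

The existing proofs that we know of for such MP iterations first establish
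general properties of operators and then combine them. They use either the
non-expansiveness of each factor of the update, or monotonicity together with a
rule for constant shifts. This note removes that stage. Its
\textbf{contributions} are the following.
\textbf{(i)}~We prove the contraction theorem for MP-FQI
(Theorem~\ref{thm:main}) from a single comparison: for an update $\D$ with data
matrices $F$ and $G$, a suitable row $i$ and column $k$ satisfy
\[
[\D\theta]_j-\gamma[\theta]_k
\;\le\;[G]_{i,k}-[F]_{i,j}\;\le\;
[\D\theta']_j-\gamma[\theta']_k ,
\]
by nothing more than the definitions of minimum and maximum.
\textbf{(ii)}~We obtain the theorem for v-MP-FQI (Theorem~\ref{thm:var}) from
the same comparison.

The two ingredients are not new. The min-max form of the update appears
in~\cite{AGL08}, \cite[Sec.~2.2]{AGG12} and~\cite[Sec.~3.1]{Bach19}. The indices
are chosen by playing the minimizer's best move for one argument against the
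maximizer's best reply for the other. This is the classical way to compare the
values of two zero-sum games, a comparison that underlies Shapley's theorem on
stochastic games~\cite{Shapley53}. What we add is the direct application of
this device to the updates of~\cite{LK24}.

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:mp}
and~\ref{sec:var} describe the two algorithms and state the results, and
Section~\ref{sec:final} discusses their scope. The proofs are in
Appendix~\ref{app:proofs}.

\textbf{Notations.}
We follow~\cite{LK24}. Let $\Rl=\R\cup\{-\infty\}$ and $[1:n]=\{1,\dots,n\}$.
Entries of vectors and matrices are written $[v]_i$ and $[M]_{i,j}$, the vector
of ones is $e$, and $\norm{v}=\max_i|[v]_i|$. The MP product of matrices over
$\Rl$ is given by $[A\boxtimes B]_{i,j}=\max_k\{[A]_{i,k}+[B]_{k,j}\}$.

\section{Problem statement and preliminaries}\label{sec:prelim}

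We recall where the updates come from. The proofs use only the definitions in
this section.

\subsection{Offline RL and FQI}
An MDP has state space $\X$, action space $\U$, and discount factor
$\gamma\in(0,1)$. Put $\Z=\X\times\U$. The data are $n$ samples
$(z_i,x_i^+,r_i)\in\Z\times\X\times\R$, each consisting of a state-action pair,
the next state, and the reward. The empirical Bellman operator is
\[
\mathbf{B}\sam Q(z_i)\coloneqq r_i+\gamma\max_{u\in\U}Q(x_i^+,u),
\qquad i\in[1:n].
\]
Given a parametric family $Q_\theta$, one step of FQI replaces $\theta$ by a
parameter fitted to the targets $\mathbf{B}\sam Q_\theta(z_i)$.

\subsection{MP-linear approximation and regression}
For features $f:\Z\to\Rl^p$ and $\theta\in\R^p$, let
$Q_\theta(z)=\max_j\{[f]_j(z)+[\theta]_j\}$. The data enter through the matrices
$F\sam,G\sam\in\Rl^{n\times p}$ defined by
\[
[F\sam]_{i,j}=[f]_j(z_i),\qquad
[G\sam]_{i,j}=r_i+\gamma\max_{u\in\U}[f]_j(x_i^+,u).
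\]
As in~\cite{LK24}, it is part of the setting that these maxima exist in $\Rl$.
The sampled values of $Q_\theta$ form the vector $F\sam\boxtimes\theta$.
Exchanging the maxima over actions and features shows that the targets form the
vector $G\sam\boxtimes(\gamma\theta)$. A target vector $b\in\R^n$ is fitted by
the \emph{principal solution} $-\big(F\sam\tr\boxtimes(-b)\big)$, which is the
greatest $y$ with $F\sam\boxtimes y\le b$ whenever each column of $F\sam$ has a
finite entry~\cite[Thm.~3.1.1]{But10}.

\section{Max-plus FQI}\label{sec:mp}

We begin with the basic algorithm and its convergence theorem.

\subsection{Algorithm}
MP-FQI~\cite[Alg.~1]{LK24} starts at $\theta^{(0)}=0$ and iterates
$\theta^{(\ell+1)}=\D\theta^{(\ell)}$, where
\begin{equation}\label{eq:D}
\D\theta\coloneqq
-\Big[F\sam\tr\boxtimes\big[-\big(G\sam\boxtimes(\gamma\theta)\big)\big]\Big].
\end{equation}
It stops once two successive iterates are within a tolerance $\epsilon>0$ in
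the $\infty$-norm. Our hypothesis is that of~\cite[Assumption~3.2]{LK24}.

\begin{As}\label{as:f}
{\upshape(a)} At every point of $\Z$, some feature is finite.
{\upshape(b)} Every feature is finite at some sample $z_i$.
\end{As}

\subsection{Analysis}
The next result is~\cite[Thm.~3.4]{LK24}, together with the entrywise bound
that our proof gives.

\begin{Thm}[Convergence of MP-FQI]\label{thm:main}
Under Assumption~\ref{as:f}, $\D$ maps $\R^p$ into $\R^p$. For all
$\theta,\theta'\in\R^p$ and $j\in[1:p]$, there is $k\in[1:p]$ such that
\begin{equation}\label{eq:entry}
[\D\theta-\D\theta']_j\le\gamma\,[\theta-\theta']_k .
\end{equation}
In particular, $\norm{\D\theta-\D\theta'}\le\gamma\norm{\theta-\theta'}$.
\end{Thm}

This yields the linear rate of the algorithm, and~\eqref{eq:entry} also shows
that the modulus cannot be lowered.

\begin{Cor}[Rate of MP-FQI]\label{cor:rate}
Under Assumption~\ref{as:f}, $\D$ has a unique fixed point
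$\theta^{(\infty)}\in\R^p$. For every $\theta^{(0)}\in\R^p$ and $\ell\ge0$,
\[
\norm{\theta^{(\ell)}-\theta^{(\infty)}}
\le\gamma^{\ell}\norm{\theta^{(0)}-\theta^{(\infty)}},
\]
so the algorithm stops after finitely many steps. The Lipschitz constant of
$\D$ in the $\infty$-norm is exactly $\gamma$.
\end{Cor}

\begin{Rem}[Comparison with earlier proofs]
The proof in~\cite{LK24} first derives a two-sided perturbation bound for a
general MP-linear map (Lemma~2.2 there). It then applies this bound to each of
the two products in~\eqref{eq:D}, with a norm estimate in $\R^n$ in between.

The shortest alternative that we know of is the argument of
Blackwell~\cite{Blackwell65} and Crandall and Tartar~\cite{CT80}. It is applied
to undiscounted maps of the form~\eqref{eq:D} in~\cite[Sec.~2.2]{AGG12}, and to
projected Bellman operators in~\cite[Sec.~6]{LB14}. Written out for $\D$, it has
three steps. One checks that $\D$ is monotone, checks that
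$\D(\theta+ce)=\D\theta+\gamma ce$ for $c\in\R$, and then applies both facts to
$\theta\le\theta'+\norm{\theta-\theta'}\,e$. Each of the two checks passes
through both products.

The proof in Appendix~\ref{app:main} needs no perturbation bound, no
monotonicity, and no shift rule. It evaluates $\D$ only at the two given
points, and a norm appears only in its last step. Monotonicity and the shift
rule can instead be read off from~\eqref{eq:entry}.
\end{Rem}

\section{Variational max-plus FQI}\label{sec:var}

In the variational algorithm, the rows of the data matrices are indexed by test
functions instead of samples. The comparison does not depend on what the rows
represent.

\subsection{Algorithm}
Given test functions $h:\Z\to\Rl^q$, define $H\sam\in\Rl^{n\times q}$ by
$[H\sam]_{i,t}=[h]_t(z_i)$, and form the $q\times p$ matrices
\[
F\sam^H=H\sam\tr\boxtimes F\sam,\qquad G\sam^H=H\sam\tr\boxtimes G\sam .
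\]
The v-MP-FQI algorithm~\cite[Alg.~2]{LK24} iterates the operator
\begin{equation}\label{eq:DH}
\D^H\theta\coloneqq
-\Big[(F\sam^H)\tr\boxtimes
\big[-\big(G\sam^H\boxtimes(\gamma\theta)\big)\big]\Big].
\end{equation}
The additional hypothesis is that of~\cite[Assumption~4.2]{LK24}.

\begin{As}\label{as:h}
{\upshape(a)} At every point of $\Z$, some test function is finite.
{\upshape(b)} Every test function is finite at some sample $z_i$.
\end{As}

\subsection{Analysis}
The following statement contains~\cite[Thm.~4.4]{LK24}.

\begin{Thm}[Convergence of v-MP-FQI]\label{thm:var}
Under Assumptions~\ref{as:f} and~\ref{as:h}, all conclusions of
Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} hold for $\D^H$. In
particular, $\D^H:\R^p\to\R^p$ is a $\gamma$-contraction in the $\infty$-norm.
\end{Thm}

The proof in~\cite{LK24} is preceded by a lemma on three finiteness properties
(Lemma~4.3 there). One of them, concerning the rows of $F\sam^H$, is not needed
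for contraction. We verify the other two directly in Appendix~\ref{app:var}.

\section{Final remarks}\label{sec:final}

We derived both convergence theorems of~\cite{LK24} from one comparison, with
the original hypotheses and modulus, and with the value $-\infty$ allowed for
features and test functions. The earlier proofs are already short, so the
saving is modest in absolute terms: it consists in removing their intermediate
results. The algorithms are unchanged, and so are their costs per iteration,
namely two MP matrix-vector products with $np$ terms each for MP-FQI and $pq$
terms each for v-MP-FQI.

The argument applies to any two matrices with property~\eqref{eq:P} below. For
example, it allows the entries of $F\sam^H$ to be replaced by the exact inner
products $\max_{z\in\Z}\{[h]_t(z)+[f]_j(z)\}\in\Rl$, as proposed
in~\cite[Rem.~4.6]{LK24}, since raising entries preserves~\eqref{eq:P}. Like
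the theorems it proves, it gives no bound on the distance from the limit to the
optimal Q-function.

\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $F=F\sam$ and $G=G\sam$. We use only the following property:
\begin{equation}\label{eq:P}\tag{P}
\text{every column of $F$ and every row of $G$ has a finite entry.}
\end{equation}
For $F$, this is Assumption~\ref{as:f}(b). For row $i$ of $G$, apply
Assumption~\ref{as:f}(a) at $(x_i^+,u)$ for any $u\in\U$. By~\eqref{eq:P}, for
$\theta\in\R^p$ the vector $G\boxtimes(\gamma\theta)$ is real, and then so is
$\D\theta$. In coordinates, \eqref{eq:D} reads
\[
[\D\theta]_j=\min_{i\,:\,[F]_{i,j}>-\infty}\ \max_{k\in[1:p]}\
\big\{[G]_{i,k}-[F]_{i,j}+\gamma[\theta]_k\big\}.
\]

Fix $\theta$, $\theta'$ and $j$. Let row $i$ attain the minimum for $\theta'$,
and let $k$ attain the maximum in this row for $\theta$. Then
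\begin{equation}\label{eq:key}
[\D\theta]_j-\gamma[\theta]_k
\;\le\;[G]_{i,k}-[F]_{i,j}\;\le\;
[\D\theta']_j-\gamma[\theta']_k .
\end{equation}
Indeed, $[\D\theta]_j$ is at most the maximum of row $i$ for $\theta$, which
equals its $k$-th term. And $[\D\theta']_j$ equals the maximum of row $i$ for
$\theta'$, which is at least its $k$-th term.

The two ends of~\eqref{eq:key} give~\eqref{eq:entry}. Hence no entry of
$\D\theta-\D\theta'$ exceeds $\gamma\norm{\theta-\theta'}$, and exchanging
$\theta$ and $\theta'$ gives the norm bound. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
By Banach's theorem, a contraction of $(\R^p,\norm{\cdot})$ has a unique fixed
point. Applying Theorem~\ref{thm:main} $\ell$ times gives the rate, so the
differences of successive iterates tend to zero. Finally, \eqref{eq:entry} for
the pairs $(\theta+e,\theta)$ and $(\theta,\theta+e)$ gives
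$\D(\theta+e)-\D\theta=\gamma e$, which rules out a smaller Lipschitz
constant. \qed

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}
Formula~\eqref{eq:DH} is~\eqref{eq:D} for the pair $(F\sam^H,G\sam^H)$. The two
proofs above use only~\eqref{eq:P}, so it suffices to check~\eqref{eq:P} for
this pair.

Each feature $j$ is finite at some sample $z_i$ by Assumption~\ref{as:f}(b),
and some test function $t$ is finite there by Assumption~\ref{as:h}(a). Thus
\[
[F\sam^H]_{t,j}\ge[H\sam]_{i,t}+[F\sam]_{i,j}>-\infty .
\]
Each test function $t$ is finite at some sample $z_i$ by
Assumption~\ref{as:h}(b), and row $i$ of $G\sam$ has a finite entry, say in
column $k$. Thus
\[
[G\sam^H]_{t,k}\ge[H\sam]_{i,t}+[G\sam]_{i,k}>-\infty ,
\]
and~\eqref{eq:P} holds. \qed

\end{document}
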